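\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\begin{document}

\title{Capability of Deterministic Event-Driven Learning Control for Scalar Lipschitz Plants: from $3/2+\sqrt{2}$ to $2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An event-driven learning controller holds its input until the state has moved far enough from its value at the last event. We determine how much uncertainty such a controller can overcome, whatever its learning rule. The plant is scalar, has additive input and bounded noise, and contains an unknown nonlinearity with Lipschitz constant $L$. The controller is deterministic, and the goal is an ultimate bound valid for all initial states. For time-driven feedback the critical value of $L$ is the Xie--Guo constant $3/2+\sqrt2$. We prove that under a state-error trigger it is exactly $2$, for every relative threshold below one and every absolute threshold. The impossibility half covers the trigger of event-driven direct heuristic dynamic programming. We then add a time-out to a purely relative trigger. This restores $3/2+\sqrt2$ for thresholds up to $1/16$. For thresholds in $[1/2,1)$, allowing even one held step lowers the constant to at most $2.54$. For odd nonlinearities we find the critical value exactly, for every relative threshold below one and every time-out.
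\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{time-driven} learning controller may revise its model and its input at every sample. An event-driven one may do so only after the state has changed by a prescribed amount. The restriction saves updates and is meant to shield a learned model from noise. With a known plant, a small enough threshold typically preserves stability \cite{Tabuada}. With an unknown plant, however, a state that fails to move can reveal that the model is wrong. A trigger based on state changes does not react to such an observation.

Zhao, Si and Sun \cite{Zhao} equipped direct heuristic dynamic programming (dHDP) \cite{Si} with a relative state-error trigger. Under boundedness assumptions on the networks and their approximation errors, they stated uniform ultimate boundedness (UUB) for controllable nonlinear plants with unknown dynamics. Other event-triggered designs for unknown plants use Gaussian process priors \cite{Umlauft} or a known library of nonlinear terms \cite{Chen}. These works give sufficient conditions for particular algorithms. They leave open how far a better learning rule could go under the same trigger.

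For time-driven feedback, Xie and Guo \cite{Xie} answered the corresponding question. For a scalar plant with additive input and bounded noise, one deterministic law can stabilize all nonlinearities of Lipschitz constant $L$ if and only if $L<3/2+\sqrt2$. Later work treats higher-order plants \cite{Zhang}, periodic sampling \cite{Xue}, vector plants \cite{Liu} and limited memory \cite{Yao}. In these settings the update instants are fixed in advance. Under an event trigger they depend on the unknown plant, and we know of no earlier exact limit for that case.

We borrow several tools from \cite{Xie}: building a piecewise linear plant along the trajectory, nearest-neighbor prediction, and steering to the midpoint of the visited interval until predictions become accurate. The fact that a send-on-delta loop can stick away from its set point is known from PID control \cite{Vasyutynskyy}, as is the use of a time-out \cite{Arzen}. Our contributions, all for scalar plants and deterministic laws, are the following.

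\begin{itemize}
\item The critical Lipschitz constant for global ultimate boundedness under a state-error trigger is exactly $2$, whenever the relative threshold is below one. The loss relative to \cite{Xie} therefore does not shrink with the threshold. No change to the learning rule of \cite{Zhao} can remove it.
\item For a purely relative trigger, any finite time-out restores $3/2+\sqrt2$ if the threshold is at most $1/16$. If the threshold lies in $[1/2,1)$, no time-out that allows a held step does so.
\item For odd nonlinearities and purely relative thresholds below one, we determine the critical constant for every time-out. We also identify the largest threshold that costs nothing.
\end{itemize}

\section{Problem Formulation}

Consider the scalar system
\begin{equation}\label{plant}
x(k+1)=f(x(k))+u(k)+w(k).
\end{equation}

\textbf{Assumption 1}: The unknown function $f$ belongs to the class $\mathcal F(L)$ of $L$-Lipschitz functions on $\mathbb R$ with $f(0)=0$. The noise satisfies $|w(k)|\le\bar w$. The constants $L$ and $\bar w$ are known.

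Time $0$ is an event. For $k\ge1$, let $\delta$ be the last event before $k$. The instant $k$ is \emph{silent} if
\begin{equation}\label{trigger}
|x(\delta)-x(k)|\le\sigma|x(k)|+\theta,
\end{equation}
and is an \emph{event} otherwise. Here $\sigma\ge0$ is the relative threshold and $\theta\ge0$ is the absolute threshold. With a \emph{time-out} $N\in\{0,1,\dots\}$, silence also requires $k-\delta\le N$. Thus $N=0$ is time-driven control.

At a silent instant, $u(k)=u(\delta)$. At an event, a \emph{law} may choose $u(k)$ as any deterministic function of $x(0),\dots,x(k)$, including the silent samples.

Without a time-out, every law satisfies
\begin{equation}\label{stick}
x(k)=x(k-1)\ \Longrightarrow\ u(k)=u(k-1).
\end{equation}
Indeed, if $k-1$ is an event, the error at time $k$ is zero. Otherwise the test at time $k$ repeats the test at time $k-1$. The same reasoning applies when the thresholds are revised at events. This includes event-driven dHDP, in which $\theta=0$ and $\sigma$ depends on the action weights \cite[Eq.~(25)]{Zhao}.

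\textbf{Definition 1}: A law makes a plant \emph{ultimately bounded} if there is $B<\infty$ such that $\limsup_k|x(k)|\le B$ for every $x(0)$ and every admissible noise. The \emph{capability} of a trigger is the supremum of those $L$ for which, for each $\bar w$, one law makes every plant in $\mathcal F(L)$ ultimately bounded.

The bound $B$ may depend on $f$, and no uniform entry time is required. Global UUB implies this property.

We next fix notation. Let $Z(k)=\{0,x(0),\dots,x(k-1)\}$. The \emph{hull} at time $k$ is the smallest interval containing $Z(k)$ and $x(k)$, and $\ell$ is its length. A state outside the previous hull is a \emph{record}, and its distance from that hull is its \emph{increment}. The hull before time $0$ is $\{0\}$. Let $D$ be the largest increment so far.

Put $\hat f(0)=0$. For any other point $x(j)$ of $Z(k)$, put $\hat f(x(j))=x(j+1)-u(j)$, using its first visit. At an event with state $x$, let $z$ be a nearest point of $Z(k)$ and set
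\[
d=|x-z|,\qquad \nu=2\bar w+2\theta,\qquad h=Ld+\nu .
\]
To \emph{aim at} $c$ means to apply $u=c-\hat f(z)$. Write $y^+$ for the successor of a state $y$. While this input is applied,
\begin{align}
|y^+-c|&\le L|y-z|+2\bar w,\label{pred}\\
|y_1^+-y_2^+|&\le L|y_1-y_2|+2\bar w.\label{same}
\end{align}

We will use four elementary facts.
\begin{itemize}
\item[F1.] At a record, $d$ equals the increment. At any other state $d\le D/2$, since no gap of $Z(k)$ exceeds $D$.
\item[F2.] Along a bounded trajectory $d\to0$, since a bounded set contains no infinite separated sequence.
\item[F3.] Suppose $\ell\to\infty$. Let $g$ be the upper limit, over records, of the increment divided by the new value of $\ell$. Then $D\le(g+o(1))\ell$.
\item[F4.] If $\sigma<1$ and $x(\delta)>\theta$, every following silent state exceeds $(x(\delta)-\theta)/2$. Indeed, \eqref{trigger} first excludes a state $y\le0$, and then gives $x(\delta)-y<y+\theta$.
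\end{itemize}

The laws constructed below apply $u=0$ at an event with $|x|\le\theta$. They treat the two signs symmetrically, so we describe them for $x>\theta$. When $\theta=0$, silent instants following an event at the origin have $x=u=0$ and may be treated as events.

\section{Main Results}

We begin without a time-out. By \eqref{stick}, a law cannot afford to leave open the possibility that the next state equals the current one. It must place its whole interval of uncertainty on one side of the current state.

\textbf{Theorem 1}: Let $w\equiv0$. For every deterministic law satisfying \eqref{stick}, there is a single $f\in\mathcal F(2)$ such that
\[
\sup_{x(0)}\ \liminf_{k\to\infty}|x(k)|=\infty .
\]

\begin{IEEEproof}
We define $f$ on growing intervals, starting from $f(0)=0$. Suppose that $f$ has been defined on $[p,q]\ni0$, that this interval contains all earlier states, and that $x(k)$ lies outside it at distance $d\ge q-p$. By symmetry let $x(k)=q+d$.

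The input $u(k)$ is already determined. Extend $f$ affinely over $[q,x(k)]$. As the slope ranges over $[-2,2]$, the next state ranges over an interval $R$ of length $4d$.

\emph{Case 1}: $x(k)\in R$. Choose $x(k+1)=x(k)$. By \eqref{stick} and induction, the state stays there forever.

\emph{Case 2}: $x(k)\notin R$. Choose the end of $R$ farther from $x(k)$. Its distance from $x(k)$ exceeds $4d$, while $[p,x(k)]$ has length at most $2d$. Its distance from $[p,x(k)]$ therefore exceeds $2d$. The hypothesis holds again, with $d$ at least doubled.

Run this construction for $i=1,2,\dots$, keeping the values of $f$ already assigned. Start run $i$ at distance at least $\max\{i,q-p\}$ from the current interval. Every state of that run has modulus at least $i$. If some run never meets Case 1, it diverges and we stop. Otherwise every run $i$ ends at a constant state of modulus at least $i$. Extending $f$ by constants where it is still undefined completes the proof.
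\end{IEEEproof}

\textbf{Remark 1}: The proof is unchanged if the known term $-2x(k)$ is added to \eqref{plant}. The resulting plant is controllable in one step, and the origin is its only unforced equilibrium. It thus satisfies Assumption 1 of \cite{Zhao}. Assumption 2 of that paper bounds the optimal cost-to-go, so it can hold only on a bounded region. Theorem 1 shows that no choice of networks, learning rates or deterministic update rules extends the UUB conclusion to all initial states for these plants. Random initial weights are regarded as drawn before $f$ is chosen.

The constant $2$ is attained. The law must also prevent sticking at points other than the event state, and it must cope with a hull that is very unbalanced about the origin.

\textbf{Theorem 2}: Let Assumption 1 hold with $L<2$, and let $0\le\sigma<1$ and $\theta\ge0$. With or without a time-out, there is a law such that
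\begin{equation}\label{ub}
\limsup_{k\to\infty}|x(k)|\le4\bar w+\frac{4\theta}{1-\sigma}
\end{equation}
for every $f\in\mathcal F(L)$, every $x(0)$ and every admissible noise. Consequently, without a time-out, the capability of \eqref{trigger} is exactly $2$.

\begin{IEEEproof}
We may assume $L\ge1$. At an event with $x>\theta$, the law uses one of two rules.
\begin{itemize}
\item[A.] If $x$ is a record and $d\ge x/4$, aim at $c_0-\nu-1$, where
\[
c_0=\min\{x-Ld,\ Ld-(L-1)x/2\}.
\]
\item[B.] Otherwise aim at $\min\{2d,x/2\}-h$.
\end{itemize}

\emph{Step 1: motion between events.}
After an event with $|x|\le\theta$, every silent state has modulus at most $2\theta/(1-\sigma)$. Since $u=0$, all states up to and including the next event have modulus at most
\[
C_0=4\theta/(1-\sigma)+\bar w.
\]

Under rule B, \eqref{pred} gives
\begin{equation}\label{ruleB}
-2Ld-2\nu\le x^+-\min\{2d,x/2\}\le-2\theta .
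\end{equation}
By F4 the next instant is an event. If $x$ is not a record, then $2d\le D$. If it is a record, then $2d<x/2$ and $2d-2Ld\ge-Ld$. In both cases $-LD-2\nu\le x^+<x$.

Under rule A we have $z=x-d$. For $y\in[x/2,x]$ we claim that
\begin{equation}\label{env}
|y-z|\le d,\qquad c_0+L|y-z|\le y .
\end{equation}
The first inequality follows from $d\ge x/4$. For the second, if $y\ge z$ its left side is at most $x-L(x-y)\le y$. If $y<z$ its left side is at most $x/2+L(x/2-y)\le y$.

Now let $y\in((x-\theta)/2,x]$ be a state at which the input of rule A is applied. Use \eqref{env} at $\max\{y,x/2\}$, which is within $\theta/2$ of $y$. Then \eqref{pred} yields
\[
c_0-Ld-2\nu-1\le y^+\le y-1 .
\]
By F4 and induction, the silent states stay in $(0,x]$ and decrease by at least one per step. Hence another event occurs in finite time. Since $(L-1)x/2\le2(L-1)d\le Ld$, the state at that event is at least $\min\{x-2Ld,-Ld\}-2\nu-1$.

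Let $C=\max\{C_0,2\nu+1\}$, and consider a record after time $0$ with increment $\Delta$. Just before it, let $a\ge0$ be the extent of the hull on its side of the origin, let $b\ge0$ be the extent on the other side, and let $D$ be the largest increment. The record has modulus $a+\Delta$. If it follows rule A, the event state had modulus $b$, and $d\le\min\{b,D\}$. Thus in all cases
\begin{equation}\label{alt0}
\begin{split}
&a+b+\Delta\le2L\min\{b,D\}+C\\
&\text{or}\quad a+\Delta\le LD+C .
\end{split}
\end{equation}

\emph{Step 2: boundedness.}
Suppose the trajectory is unbounded. By \eqref{alt0}, $D\to\infty$. There are therefore infinitely many \emph{jumps}, meaning records with $\Delta>D$. Fix $K\in(L,2)$. At jumps the left sides in \eqref{alt0} tend to infinity, so every sufficiently late jump satisfies
\begin{equation}\label{alt}
a+b+\Delta\le2K\min\{b,D\}\quad\text{or}\quad a+\Delta\le KD .
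\end{equation}

Consider the function
\[
J=\min\{a/D,K\}+\min\{b/D,K\}\in[0,2K].
\]
It is symmetric in the two extents and does not decrease between jumps. At a late jump put $\eta=2K-J$. Either alternative in \eqref{alt} gives $1<\Delta/D\le\eta$. The value after the jump is
\[
J^+=\min\{(a+\Delta)/\Delta,K\}+\min\{b/\Delta,K\}.
\]

\emph{Case 1}: $a+\Delta\le K\Delta$. Then $J^+\ge1+JD/\Delta\ge1+J/\eta=2K/\eta$. Hence
\[
J^+-J\ge 2K/\eta+\eta-2K\ge2\sqrt{2K}-2K>0 .
\]

\emph{Case 2}: $a+\Delta>K\Delta$. The second alternative in \eqref{alt} fails, so $2Kb\ge a+b+\Delta\ge JD+\Delta$. This gives $b/\Delta\ge(J/\eta+1)/(2K)=1/\eta$. Since $1/\eta<K$,
\[
J^+-J\ge K+1/\eta-(2K-\eta)\ge2-K>0 .
\]

Thus $J$ gains a fixed positive amount at infinitely many jumps, contradicting $J\le2K$.

\emph{Step 3: the ultimate bound.}
Each use of rule A either makes one extent of the hull positive for the first time or finds it multiplied by at least $4/3$. So rule A is used finitely often, and each use is followed by another event. From then on, Step 1, \eqref{ruleB} and F2 give $\limsup|x(k)|\le\max\{C_0,2\nu\}$, which implies \eqref{ub}. The last assertion follows from Theorem 1.
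\end{IEEEproof}

\textbf{Remark 2}: The law does not use $\sigma$, and the proof uses only that silence implies \eqref{trigger}. It therefore covers unknown, time-varying relative thresholds bounded by some $\sigma<1$. If $\bar w=\theta=0$, the state converges to zero.

A time-out removes the trap used in Theorem 1. A second obstruction remains, because a held input lets the plant multiply a small step by $L$ at every silent instant. From now on let $\theta=0$ and $0\le\sigma<1$, and let the time-out $N$ be finite. Write $L^*(\sigma,N)$ for the capability, and $L^*_{\rm odd}(\sigma,N)$ for the capability when $f$ is also known to be odd.

In the odd case, each sample at $z$ gives the sample $\hat f(-z)=-\hat f(z)$. We then take $Z(k)$ and the hull to be symmetric, and let $\ell$ denote the \emph{half-length} of the hull. Facts F1--F4 remain valid.

For $L>1$, $\mu>0$ and an integer $n\ge0$, define
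\begin{equation}\label{tau}
s_n=\sum_{j=1}^nL^{-j},\qquad
\tau_n=\frac{\mu L^{-n}}{1-v}=\frac{\mu-(L-1)v}{1-v},
\end{equation}
where $v=\mu s_n$. We consider two sets of conditions, each of which forces $v<1$:
\begin{align}
(1+\mu-\sigma)s_n&\le\sigma, & \frac{2L\mu}{1+\mu}&\ge1+\mu+\tau_n;\label{gen}\\
\mu s_n&\le\sigma, & \frac{2L\mu}{1+\mu}&\ge2+\mu+\tau_n.\label{odd}
\end{align}

\textbf{Lemma 1}: Let $w\equiv0$, $x(0)\ne0$ and $n\le N$. If \eqref{gen} holds, then for every law some $f\in\mathcal F(L)$ makes the state unbounded. If \eqref{odd} holds, the same is true with an odd $f$.

\begin{IEEEproof}
First, $L\ge1+\mu$. Otherwise \eqref{tau} gives $\tau_n\ge\mu$ while $2L\mu/(1+\mu)<2\mu$, contradicting either hypothesis.

We again define $f$ along the trajectory, extending it oddly in the second case. Call a record \emph{large} if it multiplies $\ell$ by at least $1+\mu$. The initial state is large. It suffices to lead from one event at a large record to another, leaving $f$ undefined on the latest increment.

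Let $x>0$ be the state at such an event, so that $d\ge\mu\ell/(1+\mu)$. By choosing the slope on $[x-d,x]$, we can place the next state anywhere in an interval $R$ of length $2Ld$. By hypothesis this is at least the full length of the hull plus $(\mu+\tau_n)\ell$.

If the lower end of $R$ is at least $\mu\ell$ below the hull, choose it. It is a large record, and the change of sign causes an event.

Otherwise the upper end of $R$ exceeds $x+\tau_n\ell$. Choose $x+\tau_n\ell$ if it lies in $R$. If it does not, choose the upper end, which is large because its increment exceeds $2Ld\ge\mu\ell$. At each following silent instant, give $f$ slope $L$ on the latest increment. The next increment is then $L$ times as long.

Suppose we chose $x+\tau_n\ell$. The first $n$ increments of this progression sum to $\ell v/(1-v)$, and
\[
\frac{\ell v}{1-v}\le\frac{\sigma x}{1-\sigma}.
\]
This follows from \eqref{gen} and $x\ge\mu\ell/(1+\mu)$, or from \eqref{odd} and $x=\ell$. Hence the first $n$ states are silent. They raise $\ell$ to $\ell/(1-v)$. The next increment is $L^n\tau_n\ell=\mu\ell/(1-v)$, so the next record is large.

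Finally, if a large record is silent, its successor is also large, since $L\mu/(1+\mu)\ge\mu$. The next event therefore occurs at a large record.
\end{IEEEproof}

\textbf{Theorem 3}: Let $\theta=0$, $0\le\sigma<1$ and $N<\infty$. Then $2\le L^*(\sigma,N)\le3/2+\sqrt2$, and the following hold.
\begin{itemize}
\item[1.] If $\sigma\le1/16$ or $N=0$, then $L^*(\sigma,N)=3/2+\sqrt2$. Below this value the ultimate bound $4\bar w$ is achievable.
\item[2.] If $\sigma\ge1/2$ and $N\ge1$, then $L^*(\sigma,N)\le2.54$.
\item[3.] If $\sigma>0$, then $\limsup_{N\to\infty}L^*(\sigma,N)\le2/(\sigma(2-\sigma))$. This bound tends to $2$ as $\sigma\to1$.
\end{itemize}

\begin{IEEEproof}
The lower bound $2$ is Theorem 2. The upper bounds follow from Lemma 1. Condition \eqref{gen} holds with $n=0$, $\mu=1/\sqrt2$ and $L=3/2+\sqrt2$.

For item 2, take $n=1$, $\mu=2/3$ and $L=2.54$. Then $(1+\mu-\sigma)s_1<0.46$, and
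\[
2L\mu/(1+\mu)=2.032>2.023>1+\mu+\tau_1 .
\]

For item 3, take $L>2/(\sigma(2-\sigma))$ and $\mu=\sigma/(2-\sigma)$. Then $2L\mu/(1+\mu)=L\sigma>1+\mu$. Since $s_n<1/(L-1)$, the first inequality in \eqref{gen} holds for all $n$. Since $\tau_n\to0$, the second holds for large $n$.

It remains to give a law for item 1. If $N=0$ the threshold plays no role, so assume $\sigma\le1/16$ and $1\le L<3/2+\sqrt2$. At an event with $x>0$, all following silent states must lie in $S=[x/(1+\sigma),x/(1-\sigma)]$. The law uses the first applicable rule:
\begin{itemize}
\item[(a)] If $d\le1$, aim at $-h$.
\item[(b)] If the hull contains a closed interval of length $2h$ disjoint from $S$, aim at its center.
\item[(c)] Aim at the midpoint of the hull.
\end{itemize}

Suppose $\ell\to\infty$, and let $g$ be as in F3. Rules (a) and (b) multiply $\ell$ by at most $1+o(1)$. Rule (c) multiplies it by at most $\max\{1,1/2+Lg\}+o(1)$. At a silent instant, \eqref{trigger} and \eqref{same} give
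\[
|x(k+1)-x(\delta+1)|\le L\sigma\ell+2\bar w .
\]
Since $x(\delta+1)$ is in the hull, the factor is then at most $1+L\sigma+o(1)$. It follows that $g<1$ and that $\lambda=1/(1-g)$ satisfies
\[
\lambda\le\max\{1/2+L(1-1/\lambda),\ 1+L\sigma\}.
\]
The first entry is less than $\lambda$, because $\lambda^2-(L+1/2)\lambda+L$ has negative discriminant. Thus $\lambda\le1+L\sigma$, and
\begin{equation}\label{room}
2Lg\le\frac{2L^2}{16+L}<0.91<1-\sigma .
\end{equation}

Write the hull as $[-a,b]$. Its parts to the left and right of $S$ have lengths at least $\ell_1=a+x/(1+\sigma)$ and $\ell_2=b-x/(1-\sigma)$. Since
\[
(1+\sigma)\ell_1+(1-\sigma)\ell_2\ge(1-\sigma)\ell,
\]
one of them is at least $(1-\sigma)\ell/2$. At a record, $\ell_1\ge(1-\sigma)\ell$. By F1, F3 and \eqref{room}, rule (a) or (b) applies at every late event.

Events recur because of the time-out, and both rules are followed immediately by an event. Rule (b) creates no record, and rule (a) gives a state of modulus at most $2(L+\nu)$. This contradicts $\ell\to\infty$. The trajectory is therefore bounded. By F2, eventually only rule (a) is used, and $\limsup|x(k)|\le2\nu=4\bar w$.
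\end{IEEEproof}

For odd plants, the construction of Lemma 1 is optimal for all thresholds and time-outs.

\textbf{Theorem 4}: Let $\theta=0$, $0\le\sigma<1$ and $N<\infty$. Let $\Lambda$ be the infimum of those $L>1$ for which \eqref{odd} holds with some $\mu>0$ and some $n\in\{0,\dots,N\}$. Then
\[
L^*_{\rm odd}(\sigma,N)=\Lambda .
\]
For $L<\Lambda$ the ultimate bound $4\bar w$ is achievable.

\begin{IEEEproof}
Lemma 1 gives $L^*_{\rm odd}\le\Lambda$. Conversely, let $1<L<K<\Lambda$, and compute $s_n$ and $\tau_n$ with $K$ in place of $L$.

Taking $n=0$ and $\mu=1$ in \eqref{odd} shows that $K<4$. If $N\ge1$ and $\sigma\ge2/7$, taking $n=\mu=1$ shows that $K<7/2$. If $N=0$, we may set $\sigma=0$. In all cases,
\begin{equation}\label{Ks}
(2K-3)\sigma\le4 .
\end{equation}
Choose $d_0>0$ with $\nu\le(K-L)K^{-N-2}d_0$.

At an event with $x>0$ the law aims at $-h$, unless $x$ is a record with $d>d_0$ and $2h>x$. In that case put
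\[
\rho=\frac{h}{Kx}<\frac dx\le1,\qquad \mu=\frac{\rho}{1-\rho},
\]
and aim at $c=h-(1+\mu)x$. Call this the \emph{main rule}, and let $t=c+h$. Since $K<\Lambda$,
\begin{equation}\label{top}
t-x<\tau_nx\quad\text{whenever } n\le N \text{ and } \mu s_n\le\sigma .
\end{equation}
In particular, $t<(1+\mu)x$.

\emph{Step 1: successors under the main rule.}
Let $y\le x$ be a state at which this input is applied. We claim that
\begin{equation}\label{low}
-(1+\mu)x\le y^+\le t .
\end{equation}
For $y=x$ this is \eqref{pred}. If $2d\ge\sigma x/(1+\sigma)$, every silent $y\le x$ has $|y-z|\le d$, and \eqref{pred} applies again. Otherwise $\rho<\sigma/(2(1+\sigma))$, and \eqref{Ks} gives
\[
t/x\le(2K-1)\rho-1<1/(1+\sigma).
\]
In that case no silent state follows the event. This proves \eqref{low}.

A silent state $y>x$ lies in $(M',M'']$ for two consecutive records already visited under this input, with $M''$ silent. The successor of $M'$ is already in the hull. By \eqref{same}, if $y^+$ is a record of either sign, its increment is at most $L(M''-M')+\nu$.

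\emph{Step 2: growth under the main rule.}
We show that, up to and including the next event, no record multiplies $\ell$ by more than $1+\mu$. Suppose a record has increment greater than $\mu M$, where $M\ge x$ is the preceding half-length.

Trace this record backward. By Step 1, a record of increment $\Delta$ whose predecessor state exceeds $x$ yields an earlier silent record of increment at least $(\Delta-\nu)/L$. This is at least $\Delta/K$ when $\Delta\ge\mu xK^{-N}$, by the choice of $d_0$ and because $\mu x>d_0/K$. There are at most $N$ silent instants. So after $n\le N$ steps we reach a record whose predecessor state is at most $x$. By \eqref{low} and $t<(1+\mu)x$, we have $n\ge1$.

The $n$ silent records found are distinct and have increments at least $\mu MK^{-j}$, $j=1,\dots,n$. Since $M$ is itself a silent state,
\[
\mu s_nM\le M-x\le\sigma M .
\]
Thus $\mu s_n\le\sigma$ and $M\ge x/(1-\mu s_n)$. Applying \eqref{low} to the last record found gives $t-x\ge\mu MK^{-n}\ge\tau_nx$. This contradicts \eqref{top}.

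\emph{Step 3: boundedness.}
Suppose $\ell\to\infty$, and let $g$ be as in F3. By Step 2, a record created by the main rule has a ratio of increment to new half-length of at most $\rho\le Lg/K+o(1)$.

Aiming at $-h$ gives a state of modulus at most $2h$ and causes an event. At late times it can create a record only from an event state that is not a record. By F1, it then multiplies $\ell$ by some $\lambda\le Lg+o(1)$. The corresponding ratio is
\[
1-1/\lambda\le\lambda/4\le Lg/K+o(1).
\]
Hence $g\le(L/K)g$, so $g=0$ and $h=o(\ell)$. Eventually the main rule is not used and no record occurs, which is a contradiction.

The trajectory is bounded. By F2 the law eventually aims only at $-h$, and $\limsup|x(k)|\le4\bar w$.
\end{IEEEproof}

\textbf{Corollary 1}: The time-driven value is $L^*_{\rm odd}(\sigma,0)=4$. For $1\le N<\infty$, we have $L^*_{\rm odd}(\sigma,N)=4$ if and only if $\sigma\le\sigma_0\approx0.1224$, where $\sigma_0$ is the root in $(0,1/8)$ of
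\[
P(\sigma)=16\sigma^3-40\sigma^2+21\sigma-2 .
\]

\begin{IEEEproof}
For $n=0$, \eqref{odd} reads $L\ge(1+\mu)^2/\mu$, and the right side has minimum $4$. The polynomial $P$ increases on $[0,1/8]$ and changes sign there. Define
\[
\psi_\sigma(\mu)=\frac{8\mu}{1+\mu}-2-\mu-\frac{\mu-3\sigma}{1-\sigma}.
\]
Direct expansion gives $\psi_\sigma(4\sigma)=P(\sigma)/((1+4\sigma)(1-\sigma))$.

Suppose $\sigma\le\sigma_0$ and $\Lambda<4$. Raising $L$ does not increase $s_n$ or $\tau_n$. So \eqref{odd} holds at $L=4$ for some $n\ge1$, with its second inequality strict. Then $\mu\le4\sigma<1/2$, and \eqref{tau} gives $\tau_n\ge(\mu-3\sigma)/(1-\sigma)$. Hence $\psi_\sigma(\mu)>0$. But $\psi_\sigma$ increases on $[0,1/2]$ and $\psi_\sigma(4\sigma)\le0$, a contradiction.

If $\sigma>\sigma_0$, choose $\sigma'$ strictly between $\sigma_0$ and $\min\{\sigma,1/8\}$. With $n=1$ and $\mu=4\sigma'$, both inequalities in \eqref{odd} are strict at $L=4$, since $\psi_{\sigma'}(4\sigma')>0$. They persist for some $L<4$.
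\end{IEEEproof}

\section{An Illustrative Example}

We compare the two kinds of feedback by direct calculation, with $w\equiv0$ and $x(0)=1$. The first hull is $[0,1]$, so the midpoint rule applies $u(0)=1/2$. If $f(x)=x/2$, then $x(1)=1$. A time-driven law now knows $f(1)$ and can reach the origin in one step. Without a time-out, an event-driven law receives no further event. The state remains at $1$, although the unforced plant is stable.

Avoiding this outcome has a price. Suppose the plant always selects the reachable state farthest outside the hull. While records continue, the time-driven midpoint rule gives
\begin{equation}\label{rec1}
\ell(k+1)=\ell(k)/2+L[\ell(k)-\ell(k-1)],
\end{equation}
with $\ell(-1)=0$ and $\ell(0)=1$. Placing the reachable interval just to the inner side of the current state gives, in the limit of zero margin,
\begin{equation}\label{rec2}
\ell(k+1)=2L[\ell(k)-\ell(k-1)].
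\end{equation}

For $L=5/2$, recursion \eqref{rec1} produces
\[
1,\ 3,\ 6.5,\ 12,\ 19.75,\ 29.25,\ 38.375,\ 42,
\]
after which the reachable interval fits inside the hull. For the same $L$, recursion \eqref{rec2} produces $1,5,20,75,275,1000,\dots$ and diverges. At $L=2$ it gives $\ell(k)=(k+1)2^k$. At $L=3/2$ it stops after $1,3,6,9$.

The characteristic polynomials of \eqref{rec1} and \eqref{rec2} have double roots at $L=3/2+\sqrt2$ and $L=2$, respectively. Theorem 2 shows that no other behavior of the plant lowers the second constant.

\section{Conclusion}

For scalar Lipschitz plants and deterministic laws, a state-error trigger with relative threshold below one reduces the capability for global ultimate boundedness from $3/2+\sqrt2$ to exactly $2$. Neither a smaller threshold nor a better learning rule removes the loss. A time-out combined with a purely relative threshold of at most $1/16$ does remove it. For odd plants we obtained the exact dependence on the relative threshold and the time-out.

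The laws given here establish what is achievable. They store past samples and make no attempt to minimize the number of events. For plants that need not be odd, the exact capability with a time-out $N\ge1$ and $\sigma>1/16$ remains open.

\begin{thebibliography}{99}

\bibitem{Tabuada} P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' \emph{IEEE Trans. Autom. Control}, vol.~52, no.~9, pp.~1680--1685, 2007.

\bibitem{Zhao} Q.~Zhao, J.~Si, and J.~Sun, ``Online reinforcement learning control by direct heuristic dynamic programming: from time-driven to event-driven,'' arXiv:2006.08938, 2020.

\bibitem{Si} J.~Si and Y.-T.~Wang, ``On-line learning control by association and reinforcement,'' \emph{IEEE Trans. Neural Netw.}, vol.~12, no.~2, pp.~264--276, 2001.

\bibitem{Umlauft} J.~Umlauft and S.~Hirche, ``Feedback linearization based on Gaussian processes with event-triggered online learning,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~10, pp.~4154--4169, 2020.

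\bibitem{Chen} H.~Chen, C.~De~Persis, A.~Bisoffi, and P.~Tesi, ``Event-triggered control of nonlinear systems from data,'' arXiv:2512.01938, 2025.

\bibitem{Xie} L.-L.~Xie and L.~Guo, ``How much uncertainty can be dealt with by feedback?'' \emph{IEEE Trans. Autom. Control}, vol.~45, no.~12, pp.~2203--2217, 2000.

\bibitem{Zhang} Y.~Zhang and L.~Guo, ``A limit to the capability of feedback,'' \emph{IEEE Trans. Autom. Control}, vol.~47, no.~4, pp.~687--692, 2002.

\bibitem{Xue} F.~Xue and L.~Guo, ``On limitations of the sampled-data feedback for nonparametric dynamical systems,'' \emph{J. Syst. Sci. Complex.}, vol.~15, no.~3, 2002.

\bibitem{Liu} Z.~Liu, ``A game-theoretic characterization of feedback capability for fully coupled vector-valued nonparametric systems,'' arXiv:2608.08028, 2026.

\bibitem{Yao} S.~Yao, ``Universal stabilization with six records,'' arXiv:2611.33762, 2026.

\bibitem{Vasyutynskyy} V.~Vasyutynskyy and K.~Kabitzsch, ``Implementation of PID controller with send-on-delta sampling,'' in \emph{Proc. UKACC Int. Conf. Control}, 2006.

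\bibitem{Arzen} K.-E.~{\AA}rz\'en, ``A simple event-based PID controller,'' in \emph{Proc. 14th IFAC World Congress}, 1999.

\end{thebibliography}

\end{document}
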